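\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Dagum Spectral Density from Two Taylor Remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dagum family of isotropic covariance functions has radial part $1-(1+r^{-\delta})^{-\lambda}$. Faouzi, Porcu, Kondrashuk and Malyarenko used a Mellin--Barnes integral to write its spectral density in $\R^d$ as the sum of two Fox--Wright series.

We give a short real-variable proof of their formula. It applies in every dimension and for all $\delta,\lambda>0$, at every nonzero frequency where the two series are defined and convergent. The proof arranges the terms by increasing powers of the frequency and shows that, once the negative powers have been included, the truncation error is at most the first omitted term in absolute value.

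The two series are defined and convergent for almost every $\delta\in(0,2)$, but not for all. For every $\delta\in(0,2)$ we show that a regrouped series, with logarithmic terms where needed, converges to the spectral density away from the origin. The low frequency behaviour in this range follows.
\end{abstract}

\section{Introduction}

Isotropic covariance functions have been studied through their spectral representations since the work of Schoenberg \cite{Sch}. A covariance with an elementary expression seldom has an elementary spectral density, and series expansions are then a natural way to compute the density and to describe it near the origin.

The Dagum family \cite{PMZP} is an example. Like the Generalized Cauchy family \cite{GS}, it has two parameters, here $\delta$ and $\lambda$, through which the fractal dimension and the Hurst effect of a Gaussian random field can be chosen separately \cite{MPN}. Conditions for its validity in all dimensions are given in \cite{BMP}, and an application to turbulence spectra in \cite{Lau}.

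Faouzi, Porcu, Kondrashuk and Malyarenko \cite[Theorem~3]{FPKM} expressed the Dagum spectral density, for $\delta\in(0,2)$ and $\delta\lambda\in(0,2)$, through two Fox--Wright series. They write the covariance as a Mellin--Barnes integral, take the Fourier transform under the integral sign, close the contour and add up the residues. The Generalized Cauchy family is treated in the same way in \cite{FPBK}. We know of no other proof of the Dagum formula.

To complete that argument one has to justify an interchange of integrals that do not converge absolutely, pass contours between two sequences of poles that can come arbitrarily close, and show that the integrals along these contours tend to zero. These steps are not carried out in \cite{FPKM}. What they involve can be seen in the work on Linnik densities, which are the Generalized Cauchy spectral densities, by Kotz, Ostrovskii and Hayfavi \cite{KOH}, Erdo\u{g}an and Ostrovskii \cite{EO}, and Lim and Teo \cite{LT}. The $d$-dimensional treatment in \cite{LT} goes through a Bessel integral, a Mellin--Barnes representation, Stirling estimates in the complex plane and a choice of contours avoiding the poles. Those papers also discovered that expansions of this kind depend on the arithmetic nature of the exponent.

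This paper proves the Dagum formula with no contour integral, analytic continuation, Bessel function or asymptotic estimate. We remove Taylor terms, one at a time, from the two factors of the Fourier integral, namely the covariance and the cosine. Each removal produces one term of the formula. A Taylor remainder of either factor is bounded by its first omitted term, and the integral inherits this bound. Hence, whenever the two series are defined and convergent, their sum is the spectral density. The restrictions $\delta<2$ and $\delta\lambda<2$ play no role in this.

The devices used here are classical. Expansions whose error is the integral of a product of two remainders go back to Wong \cite{Wong}, and L\'opez \cite{Lop} obtained them by elementary additions and subtractions, with error bounds; see also \cite{LP} for oscillatory kernels. Our telescoping step is an instance of that method, although no result from those papers is needed. Our contribution is to observe that, for the Dagum family, the integral that bounds the error is exactly the next term of the series. No separate estimate of the error is then required.

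Section~\ref{sec:back} fixes notation and recalls three standard integrals. Section~\ref{sec:res} states the main result, Theorem~\ref{thm:main}, and compares it with the statement in \cite{FPKM}. It then treats the values of $\delta\in(0,2)$ for which the series are undefined or divergent, and the behaviour at low frequencies. Section~\ref{sec:con} contains a brief discussion, and the proofs are in the Appendix.

\section{Background Material}\label{sec:back}

\subsection{The Dagum Family and its Spectral Density}

Throughout, $d$ is a positive integer and $\delta,\lambda>0$. The Dagum function is
\[
\D(\bx)=1-\bigl(1+\|\bx\|^{-\delta}\bigr)^{-\lambda},\qquad \bx\in\R^d\setminus\{\boldsymbol 0\},\qquad \D(\boldsymbol 0)=1.
\]
Its spectral density is the Fourier transform
\[
\Dh(\bz)=\frac{1}{(2\pi)^d}\int_{\R^d}e^{-i\bz\cdot\bx}\,\D(\bx)\dd\bx .
\]
The integral converges absolutely only for $\delta>d$. In general it is understood in the sense of tempered distributions, which is possible because $0<\D\le1$. We write $z=\|\bz\|$.

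If $\delta\le2$ and $\delta\lambda\le2$, then $\D$ is positive definite in every dimension \cite[Theorem~9(i), with $\beta=\delta/2$]{BMP}, and $\Dh$ is the spectral measure of the associated random field. We do not use positive definiteness, and we keep the name spectral density for all parameter values. That $\Dh$ is a function is part of what we prove.

\subsection{Three Classical Integrals}

The first is the Gaussian integral, which we record together with its Taylor coefficients in $\bz$. For $t>0$ and $m=0,1,\dots$,
\begin{equation}\label{gauss}
\int_{\R^d}e^{-t\|\bx\|^2}\cos(\bz\cdot\bx)\dd\bx=\Bigl(\frac{\pi}{t}\Bigr)^{d/2}e^{-z^2/4t},
\qquad
\int_{\R^d}e^{-t\|\bx\|^2}\frac{(\bz\cdot\bx)^{2m}}{(2m)!}\dd\bx=\Bigl(\frac{\pi}{t}\Bigr)^{d/2}\frac{(z^2/4t)^m}{m!}.
\end{equation}

The second is the Fourier transform of the Riesz kernel \cite[Chapter~V, \S1]{Stein}. As tempered distributions,
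\begin{equation}\label{riesz}
\bigl(\|\cdot\|^{-s}\bigr)^{\wedge}(\bz)=\frac{\Gamma((d-s)/2)}{2^d\pi^{d/2}\,\Gamma(s/2)}\Bigl(\frac z2\Bigr)^{s-d},\qquad 0<s<d.
\end{equation}

The third is the Cauchy--Saalsch\"utz form of Euler's integral \cite[\S12.21]{WW}. For real $p\notin\{0,1,2,\dots\}$ and $c>0$,
\begin{equation}\label{euler}
\int_0^\infty E_p(ct)\,t^{-p-1}\dd t=\Gamma(-p)\,c^{p},
\qquad\text{where}\quad E_p(t)=e^{-t}-\sum_{0\le k<p}\frac{(-t)^k}{k!}.
\end{equation}
For $p<0$ this is Euler's integral. For $p>0$, $E_p(t)$ is $O(t^{\lceil p\rceil})$ at zero and $O(t^{\lfloor p\rfloor})$ at infinity, so the integral converges absolutely. Since $E_p'=-E_{p-1}$, one integration by parts reduces the case $p$ to the case $p-1$.

\section{Theoretical Results}\label{sec:res}

\subsection{The Fox--Wright Representation}

Let $\kappa=1/(2^d\pi^{d/2}\Gamma(\lambda))$. For $z>0$ define
\begin{align*}
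A_n(z)&=\kappa\,\frac{(-1)^{n+1}\,\Gamma(\lambda+n)\,\Gamma\bigl(\frac{d-n\delta}{2}\bigr)}{n!\,\Gamma(n\delta/2)}\Bigl(\frac z2\Bigr)^{n\delta-d},&& n\ge1,\\
B_m(z)&=\frac{2\kappa}{\delta}\,\frac{(-1)^{m+1}\,\Gamma\bigl(\lambda+\frac{d+2m}{\delta}\bigr)\,\Gamma\bigl(-\frac{d+2m}{\delta}\bigr)}{m!\,\Gamma(m+d/2)}\Bigl(\frac z2\Bigr)^{2m},&& m\ge0.
\end{align*}
The indices $n$ and $m$ always run over these ranges. We say that $A_n$ has \emph{order} $n\delta$ and that $B_m$ has order $d+2m$, so a term of order $s$ is a multiple of $z^{s-d}$. The sum of the terms of order less than $s$ is
\[
S_s(z)=\sum_{n\delta<s}A_n(z)+\sum_{d+2m<s}B_m(z).
\]
We call $\delta$ \emph{resonant} if $n\delta=d+2m$ for some $n$ and $m$. These are exactly the values for which some term contains a pole of the Gamma function, and all of them are rational. For any other $\delta$ all the terms are defined and have distinct orders.

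The Fox--Wright function needed below is
\[
{}_2\Psi_1\Bigl[\begin{matrix}(a_1,\alpha_1)\ \ (a_2,\alpha_2)\\(b,\beta)\end{matrix};w\Bigr]
=\sum_{k=0}^\infty\frac{\Gamma(a_1+k\alpha_1)\,\Gamma(a_2+k\alpha_2)}{\Gamma(b+k\beta)}\,\frac{w^k}{k!},
\]
with the usual convention $1/\Gamma(0)=0$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\lambda>0$, and let $\delta>0$ be nonresonant. Then $\Dh$ is a locally integrable function on $\R^d$, continuous away from the origin. If $T_s$ is the term ($A_n$ or $B_m$) of order $s$, and $s\ge d$, then
\begin{equation}\label{bound}
\bigl|\Dh(\bz)-S_s(z)\bigr|\le|T_s(z)|,\qquad \bz\ne\boldsymbol 0.
\end{equation}
Consequently, at every $\bz\neq\boldsymbol 0$ where $\sum A_n(z)$ and $\sum B_m(z)$ converge, $\Dh(\bz)$ is the sum of these two series. That is,
\begin{equation}\label{FW}
\begin{aligned}
\Dh(\bz)={}&-\frac{z^{-d}}{\pi^{d/2}\Gamma(\lambda)}\;
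{}_2\Psi_1\Bigl[\begin{matrix}(\lambda,1)\ \ (d/2,-\delta/2)\\(0,\delta/2)\end{matrix};-\Bigl(\frac z2\Bigr)^{\delta}\Bigr]\\
&-\frac{2}{2^d\pi^{d/2}\,\delta\,\Gamma(\lambda)}\;
{}_2\Psi_1\Bigl[\begin{matrix}(\lambda+d/\delta,2/\delta)\ \ (-d/\delta,-2/\delta)\\(d/2,1)\end{matrix};-\Bigl(\frac z2\Bigr)^{2}\Bigr].
\end{aligned}
\end{equation}
\end{theorem}

For instance, if $d=1$, $\delta=2$ and $\lambda=1$, then $\D(x)=1/(1+x^2)$. The first terms are $B_0=1/2$, $A_1=-z/2$ and $B_1=z^2/4$, in agreement with $\Dh(z)=e^{-z}/2$.

Equation \eqref{FW} is the formula of \cite[Theorem~3]{FPKM}. Apart from the wider parameter range, our statement differs from the printed one in two respects.

First, the printed formula carries a Dirac mass at the origin. Its authors argue afterwards that this mass cancels against the term $k=0$ of the first series, and they arrive at $\sum A_n+\sum B_m$ \cite[Equation~(16)]{FPKM}. The local integrability in Theorem~\ref{thm:main} proves that there is no such mass.

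Second, the printed statement mentions neither resonance nor convergence. Our two provisos say only that the right-hand side of \eqref{FW} has a value, so Theorem~\ref{thm:main} covers every case in which the identity has a meaning. They cannot be omitted: $\delta=1$ is resonant in every dimension, and the next subsection shows that divergence also occurs.

\subsection{Convergence and Exceptional Values of $\delta$}

The results of this subsection complement Theorem~\ref{thm:main} and are not used in its proof. They are Dagum counterparts of phenomena known for Linnik densities \cite{KOH,EO,LT}. Recall that an irrational $\delta$ is a \emph{Liouville number} if there are no $c,q>0$ such that $|n\delta-k|\ge cn^{-q}$ for all integers $k$ and $n\ge1$. The Liouville numbers have Lebesgue measure zero.

\begin{theorem}\label{thm:conv}
Let $d\ge1$ and $\lambda>0$.
\begin{enumerate}
\item If $\delta\in(0,2)$ is neither resonant nor a Liouville number, then both series in \eqref{FW} converge absolutely for every $z>0$.
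\item For a dense set of irrational $\delta\in(0,2)$, both series diverge for every $z>0$.
\end{enumerate}
\end{theorem}

A regrouping of the terms works for all $\delta\in(0,2)$. For fixed $z>0$ put
\[
G(s)=\frac{\kappa\,\Gamma(\lambda+s/\delta)}{\Gamma(1+s/\delta)\,\Gamma(s/2)\,\Gamma(1+(s-d)/2)}\Bigl(\frac z2\Bigr)^{s-d},\qquad s>0.
\]
If $\delta$ is resonant, we define $S_s$ by replacing each undefined pair $A_n+B_m$, where $n\delta=d+2m$, by
\begin{equation}\label{log}
2(-1)^{n+m}\,G'(n\delta).
\end{equation}
The derivative is taken with respect to $s$, so \eqref{log} has the form $(a+b\log z)z^{2m}$. Let $\mathcal N$ be the set of integers $N>d/\delta$ such that
\[
\Bigl|\sin\frac{\pi(N\delta-d)}{2}\Bigr|\ge\frac12\sin\frac{\pi\delta}{2}.
\]
Since $|\sin(a-b)|\le|\sin a|+|\sin b|$, this set contains at least one of any two consecutive integers greater than $d/\delta$.

\begin{theorem}\label{thm:all}
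Let $d\ge1$, $\lambda>0$ and $\delta\in(0,2)$. Then $\Dh$ is locally integrable and continuous away from the origin, and
\begin{equation}\label{allbound}
\bigl|\Dh(\bz)-S_{N\delta}(z)\bigr|\le|A_N(z)|\le\frac{2\pi\,G(N\delta)}{\sin(\pi\delta/2)},\qquad N\in\mathcal N,\quad \bz\ne\boldsymbol 0.
\end{equation}
As $N\to\infty$ in $\mathcal N$, the sums $S_{N\delta}$ converge to $\Dh$ uniformly on bounded subsets of $\R^d\setminus\{\boldsymbol 0\}$.
\end{theorem}

\subsection{Low Frequency Behaviour}

The term of lowest order gives the behaviour at the origin.

\begin{corollary}\label{cor:low}
Let $d\ge1$, $\lambda>0$ and $\delta\in(0,2)$. As $z\to0$,
\[
\Dh(\bz)\sim
\begin{cases}
\dfrac{\lambda\,\Gamma((d-\delta)/2)}{2^{\delta}\pi^{d/2}\,\Gamma(\delta/2)}\,z^{\delta-d},&\delta<d,\\[3mm]
\dfrac{\lambda}{\pi}\log\dfrac1z,&\delta=d=1,\\[3mm]
-\dfrac{\Gamma(\lambda+1/\delta)\,\Gamma(-1/\delta)}{\pi\delta\,\Gamma(\lambda)},&\delta>d=1.
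\end{cases}
\]
\end{corollary}

The first case is stated in \cite[Theorem~4]{FPKM} under the further conditions $\delta>(d-2)/2$ and $\delta\lambda\le2$. The constant in the third case is positive. Its minus sign is missing from that theorem, but is present in \cite[Equation~(15)]{FPKM}.

\section{Conclusion}\label{sec:con}

Wherever its two series are defined and convergent, the Fox--Wright formula for the Dagum spectral density follows from Taylor's theorem, three classical integrals and a telescoping sum. The same argument gives the truncation bound \eqref{bound}, which has no unspecified constant and can serve as a stopping rule in computations. Theorem~\ref{thm:all} supplies a convergent expansion for every $\delta\in(0,2)$, including common resonant choices such as $\delta=1/2$ and $\delta=1$. The integral representations and the high frequency asymptotics in \cite{FPKM} are separate results, which we have neither used nor reproved.

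\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: two Taylor remainders.} Fix $\bz\ne\boldsymbol 0$. For $\bx\neq\boldsymbol 0$ let
\[
u_n(\bx)=(-1)^{n+1}\frac{\Gamma(\lambda+n)}{n!\,\Gamma(\lambda)}\|\bx\|^{-n\delta},
\qquad
v_m(\bx)=(-1)^m\frac{(\bz\cdot\bx)^{2m}}{(2m)!},
\]
and for $s\ge d$ let
\[
U_s(\bx)=\D(\bx)-\sum_{n\delta<s}u_n(\bx),
\qquad
V_s(\bx)=\cos(\bz\cdot\bx)-\sum_{d+2m<s}v_m(\bx).
\]
These are Taylor remainders of $1-(1+t)^{-\lambda}$, evaluated at $t=\|\bx\|^{-\delta}$, and of $\cos t$, evaluated at $t=\bz\cdot\bx$. The derivatives of the first function on $[0,\infty)$, and the even derivatives of the second on $\R$, are largest in modulus at $t=0$. By Lagrange's form of the remainder,
\begin{equation}\label{taylor}
|U_s|\le|u_n|,\qquad |V_s|\le|v_m|,\qquad\text{where $u_n$ and $v_m$ are the first terms not subtracted.}
\end{equation}
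Thus subtracting one more term leaves a remainder whose sign is opposite to that term (zero being allowed). Each $u_n$ and each $v_m$ has constant sign, and $\D>0$. Hence $U_s$ has constant sign, and so does $V_s$ when $s>d$.

\smallskip
\emph{Step 2: the terms as integrals.} We claim that
\begin{equation}\label{terms}
\int_{\R^d}u_nV_s\dd\bx=(2\pi)^dA_n\quad\text{if } s=n\delta>d,
\qquad
\int_{\R^d}U_sv_m\dd\bx=(2\pi)^dB_m\quad\text{if } s=d+2m.
\end{equation}

Let $s=n\delta>d$ and $p=(s-d)/2$, which is not an integer because $\delta$ is nonresonant. Insert $\|\bx\|^{-s}=\Gamma(s/2)^{-1}\int_0^\infty t^{s/2-1}e^{-t\|\bx\|^2}\dd t$ and integrate first in $\bx$, as the constant sign of $V_s$ permits. By \eqref{gauss}, and then by \eqref{euler} in the variable $1/t$,
\[
\int_{\R^d}\|\bx\|^{-s}V_s\dd\bx
=\frac{\pi^{d/2}}{\Gamma(s/2)}\int_0^\infty E_p\Bigl(\frac{z^2}{4t}\Bigr)t^{p-1}\dd t
=\frac{\pi^{d/2}\,\Gamma(-p)}{\Gamma(s/2)}\Bigl(\frac z2\Bigr)^{s-d}.
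\]
Multiplying by the coefficient of $u_n$ gives the first identity.

Now let $s=d+2m$ and $p=s/\delta$, again not an integer. From $(1+t)^{-\lambda}=\Gamma(\lambda)^{-1}\int_0^\infty e^{-yt}y^{\lambda-1}e^{-y}\dd y$ we obtain, with $r=\|\bx\|$,
\[
U_s=-\frac1{\Gamma(\lambda)}\int_0^\infty E_p(yr^{-\delta})\,y^{\lambda-1}e^{-y}\dd y .
\]
The substitution $t=r^{-\delta}$, Fubini's theorem and the absolutely convergent integral \eqref{euler} give
\begin{equation}\label{radial}
\int_0^\infty U_s\,r^{s-1}\dd r=-\frac{\Gamma(-p)\,\Gamma(\lambda+p)}{\delta\,\Gamma(\lambda)}.
\end{equation}
Since $v_m$ is homogeneous of degree $2m$, polar coordinates show that $\int_{\R^d}g(\|\bx\|)v_m\dd\bx=c\int_0^\infty g(r)r^{s-1}\dd r$, with $c$ independent of $g$. Taking $g(r)=e^{-r^2}$ and using \eqref{gauss}, we find
\[
c=\frac{2\pi^{d/2}(-1)^m}{m!\,\Gamma(m+d/2)}\Bigl(\frac z2\Bigr)^{2m}.
\]
Multiplying \eqref{radial} by $c$ gives the second identity.

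\smallskip
\emph{Step 3: telescoping.} For each order $s\ge d$, let $s'$ be the next order and put
\[
R_s=\frac1{(2\pi)^d}\int_{\R^d}U_sV_s\dd\bx .
\]
In passing from $s$ to $s'$, exactly one of the two factors loses a term. Therefore
\[
U_sV_s-U_{s'}V_{s'}=W_s,\qquad\text{where}\quad
W_s=\begin{cases}u_nV_s,& s=n\delta,\\ U_sv_m,& s=d+2m.\end{cases}
\]
By Step 1, $|U_sV_s|\le|W_s|$ and $W_s$ has constant sign. By \eqref{terms}, the integral of $W_s$ is $(2\pi)^dT_s$. So every $R_s$ converges absolutely, and
\begin{equation}\label{tele}
|R_s|\le|T_s|,\qquad R_s=T_s+R_{s'}.
\end{equation}

The first of these orders is $s=d$, where $V_d=\cos(\bz\cdot\bx)$ and $W_d=U_d$. Thus $U_d$ is integrable and even, and $R_d$ is its Fourier transform, a continuous function of $\bz$. Transforming the finite sum $\D=\sum_{n\delta<d}u_n+U_d$ by means of \eqref{riesz}, we get
\[
\Dh=S_d+R_d
\]
as distributions on $\R^d$. The right-hand side is locally integrable and continuous away from the origin. By \eqref{tele} and induction, $\Dh=S_s+R_s$ for every order $s\ge d$, which proves \eqref{bound}. If both series converge at $z$, then $T_s(z)\to0$ as $s\to\infty$, and \eqref{FW} follows.
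\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The reflection formula $\Gamma(-p)\Gamma(1+p)=-\pi/\sin\pi p$ gives
\begin{equation}\label{sines}
A_n=\frac{(-1)^n\,\pi\,G(n\delta)}{\sin\bigl(\pi(n\delta-d)/2\bigr)},
\qquad
B_m=\frac{(-1)^m\,2\pi\,G(d+2m)}{\delta\,\sin\bigl(\pi(d+2m)/\delta\bigr)},
\end{equation}
whenever the sines are nonzero. For fixed $z>0$, Stirling's formula gives
\begin{equation}\label{decay}
\log G(s)\sim-s\log s,\qquad s\to\infty .
\end{equation}

Under the hypothesis of the first part there are $c,q>0$ such that $|n\delta-d-2m|\ge cn^{-q}$ for all $n$ and $m$. For irrational $\delta$ this follows from the definition of a Liouville number. For nonresonant $\delta=a/b$, with $a,b$ positive integers, the left-hand side is at least $1/b$. Hence, in a term of large order $s$, the sine in \eqref{sines} has modulus at least a constant times $s^{-q}$. By \eqref{decay}, both series converge absolutely.

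For the second part, note that for each $k\ge1$ the set
\[
\bigcup_{n\ge k}\ \bigcup_{m\ge0}\bigl\{\delta\in(0,2):|n\delta-d-2m|<e^{-n^2}\bigr\}
\]
is open and dense in $(0,2)$. By Baire's theorem, the irrational numbers lying in all these sets are dense. For such a $\delta$ there are pairs $(n,m)$, with $n\to\infty$ and $d+2m\sim n\delta$, for which both sines in \eqref{sines} are $O(e^{-n^2})$. By \eqref{decay}, $|A_n|$ and $|B_m|$ tend to infinity along these pairs, for every $z>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The second inequality in \eqref{allbound} follows from \eqref{sines} and the definition of $\mathcal N$. Its right-hand side increases with $z$, so by \eqref{decay} it tends to zero uniformly on bounded sets. For nonresonant $\delta$ the remaining assertions are contained in Theorem~\ref{thm:main}.

Let $\delta$ be resonant. Fix $N\in\mathcal N$ and let $\eta\to\delta$ through irrational values. A superscript $\eta$ will indicate that $\delta$ has been replaced by $\eta$. Since $N\delta-d$ is not an even integer, $S^\eta_{N\eta}$ involves the same indices $n$ and $m$ as $S_{N\delta}$ when $\eta$ is close to $\delta$.

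Consider a pair of these indices with $n\delta=d+2m=s$, and put $\varepsilon=n\eta-s$. By \eqref{sines}, for fixed $z$,
\begin{align*}
A^\eta_n+B^\eta_m
&=(-1)^{n+m}\pi\left[\frac{G^\eta(s+\varepsilon)}{\sin(\pi\varepsilon/2)}-\frac{2\,G^\eta(s)}{\eta\sin(\pi\varepsilon/\eta)}\right]\\
&=2(-1)^{n+m}\,\frac{G^\eta(s+\varepsilon)-G^\eta(s)}{\varepsilon}+O(\varepsilon).
\end{align*}
Here $G^\eta(s)$ is $(z/2)^{s-d}$ times a smooth function of $(s,\eta)$, and $s\ge d$. By the mean value theorem, the pair tends to \eqref{log}, and for small $\varepsilon$ it is bounded by a fixed multiple of $z^{-1/2}$ on each bounded set. It therefore converges in $L^1_{\mathrm{loc}}(\R^d)$. Every other term of $S^\eta_{N\eta}$, and also $A^\eta_N$, is a power of $z$ whose coefficient and exponent are continuous at $\eta=\delta$, the limiting exponent being greater than $-d$. Hence $S^\eta_{N\eta}\to S_{N\delta}$ and $A_N^\eta\to A_N$ in $L^1_{\mathrm{loc}}(\R^d)$.

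Moreover, $\D^\eta\to\D$ pointwise and boundedly, so the Fourier transforms converge as distributions. Apply \eqref{bound} with parameter $\eta$ and order $N\eta$, and let $\eta\to\delta$. This yields
\[
\bigl|\langle\Dh-S_{N\delta},\varphi\rangle\bigr|\le\int_{\R^d}|A_N|\,|\varphi|\dd\bz,\qquad\varphi\in C_c^\infty(\R^d).
\]
By the duality of $L^1$ and $L^\infty$, the distribution $\Dh-S_{N\delta}$ is a function of modulus at most $|A_N|$ almost everywhere. In particular $\Dh$ is locally integrable. The sums $S_{N\delta}$, $N\in\mathcal N$, are continuous away from the origin, so this bound makes them uniformly Cauchy on bounded subsets of $\R^d\setminus\{\boldsymbol 0\}$. Their limit is a version of $\Dh$ that is continuous there, and for this version \eqref{allbound} holds at every $\bz\ne\boldsymbol 0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
Fix $N\in\mathcal N$ with $N\ge2$. By Theorem~\ref{thm:all}, $\Dh(\bz)=S_{N\delta}(z)+O(z^{N\delta-d})$, and $N\delta>\max(\delta,d)$. As $z\to0$, the term of lowest order in $S_{N\delta}$ therefore dominates. It is $A_1$ if $\delta<d$, and $B_0$ if $\delta>d$. If $\delta=d=1$, it is $-2G'(1)=2G(1)\log(1/z)+O(1)$, and $G(1)=\lambda/(2\pi)$.
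\end{proof}

\end{document}
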